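# Learning with Many Augmented Classes from Few Labeled Classes and Unknown Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Positive Unlabeled (PU) learning with augmented classes, each new unlabeled dataset contains a class that has not been seen before. Unbiased risk estimators remove the old classes by inverting the matrix of class priors, which can amplify noise exponentially in the number $K$ of classes. We show that this compounding is avoidable. Suppose that each new class makes up at least a fraction $\gamma$ of its dataset, and that the learner may request labeled examples of $r$ classes. For a model of complexity $d$ per class, the number of examples per class needed to reach balanced excess error $\varepsilon$ is, up to universal constants,

$$\frac{d}{\varepsilon^{2}}\,\rho^{\,\Theta(\min\{K/(r+1),\;1/\varepsilon\})},\qquad \rho=\max\Big\{1,\frac{1-\gamma}{\gamma}\Big\}.$$

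The upper bound extends to every prior matrix whose determinant is at least $\rho^{-K}$ in absolute value, whatever its condition number. When the priors are unknown and the classes have anchor sets, $O(\log K)$ examples per class suffice for any fixed excess error, with each class weighted by its share on arrival.

## 1 Introduction

PU learning trains a classifier from one labeled class and one unlabeled mixture [2, 3]. In an open environment, further classes appear later [4, 5]. Li et al. [1] combined the two settings in PU learning with Augmented Classes (PUAC). They add a second unlabeled dataset containing a third class, and derive an unbiased risk estimator with an estimation error bound. They leave the case of several positive classes to future work.

Earlier work on many classes falls into two groups. The first assumes known class priors and rewrites the risk with the inverse of the prior matrix [6, 7]. Its bounds scale with the size of that inverse. The closest result is that of Tang et al. [6], whose bound is proportional to the largest rewriting coefficient. The second group treats the priors as unknown. It proves identifiability or consistency under irreducibility or anchor conditions [8, 9], and it recovers the classes by repeated subtraction or by inverting a fitted matrix.

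However, an open environment does not stop at the third class, and neither group tells us whether learning can continue. For example, suppose that each month a new virus variant makes up a third of the samples, and last month's variant makes up the rest. Then $P_t=\frac13p_t+\frac23p_{t-1}$, so $p_t=3P_t-2p_{t-1}$. Every error doubles each month, and the unbiased estimator fails after $O(\log n)$ months of $n$ samples each.

Read backwards, the same relation halves every error. Later datasets can therefore clean earlier classes, and one well-placed labeled class can stabilize many others. We prove that this holds for arbitrary patterns of mixing.

- **Optimal use of labeled classes.** We determine the sample complexity for $K$ classes and a budget of $r$ labeled classes, up to constants in the exponent (Theorem 9). Even for $r=0$ it is bounded in $K$. It changes from polynomial to exponential in $1/\varepsilon$ exactly at $\gamma=1/2$.
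- **No condition number.** The upper bounds apply to general unlabeled datasets and need only a determinant bound (Theorem 7). If the priors are multiples of $1/b$, the full-rank assumption of [6] alone gives a sample size per class that is independent of $K$.
- **Unknown priors.** Under an anchor condition, $O(\log K)$ examples per class suffice (Theorem 11).

Several tools have earlier sources. The pivoting in Theorem 4 is the maximum-volume principle of Goreinov and Tyrtyshnikov [11]. Lück [12] used a determinant bound to limit the number of tiny singular values. Approximate inverses obtained by linear programming duality, and a transition at noise level $1/2$, appear in population recovery [13, 14]. Our anchor search adapts the ratio estimator for mixture proportions [10].

## 2 Preliminaries

In this section, we fix the model and introduce approximate risk rewrites. The letters $c,C$ denote positive universal constants, and $\|M\|_\infty$ is the largest absolute row sum of a matrix $M$. We make the usual measurability assumptions.

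### 2.1 Problem Setting

Let $p_1,\dots,p_K$ be arbitrary class-conditional distributions on a space $\mathcal X$. Under a test prior $\pi$, a classifier $f:\mathcal X\to[K]$ has error $R_\pi(f)=\sum_k\pi_k\,p_k(f\ne k)$. We write $R$ for the balanced error, where $\pi_k=1/K$. The *excess error* of $\hat f$ is $\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)$, where $\mathcal F$ is the model.

Let $\dim\mathcal F$ be the VC dimension of the functions $(x,Y)\mapsto\mathbb 1[f(x)\in Y]$, where $Y\subseteq[K]$ and $f\in\mathcal F$. It is at most $\log_2|\mathcal F|$, and at most $C\log K$ times the Natarajan dimension [15]. We assume

$$\dim\mathcal F\le dK$$

for an integer $d\ge1$, the complexity per class. For linear classifiers on $\mathbb R^p$, we have $d=O(p\log K)$.

**Data generation process.** For each $t\in[K]$, the learner receives independent examples $x_{t1},\dots,x_{tn}$ from

$$P_t=\sum_k\theta_{tk}\,p_k,$$

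where $\Theta=(\theta_{tk})$ is row-stochastic. With augmented classes, $\Theta$ lies in the set $\mathcal T_K(\gamma)$ of lower triangular stochastic matrices whose diagonal entries are at least $\gamma>0$. The first dataset is thus positive, and dataset $t$ introduces class $t$. The setting of [1] is $K=3$. We put

$$\rho_\gamma=\max\{1,(1-\gamma)/\gamma\}.$$

A learner with *label budget* $r$ may also choose up to $r$ classes and draw $n$ examples from each. It may choose them adaptively, and it may output a classifier outside $\mathcal F$.

### 2.2 Risk Rewrite

For a $K\times K$ matrix $W$, define the empirical accuracy

$$\widehat Q_W(f)=\frac1{Kn}\sum_{t,i}W_{f(x_{ti}),\,t}.\tag{1}$$

Maximizing it is the same as minimizing the corrected losses $\tilde l_t(f(x))=\sum_kW_{kt}\mathbb 1[f(x)\ne k]$. The unbiased estimators of [1, 6] correspond to $W=\Theta^{-1}$.

**Definition 1.** The *bias* of $W$ for a matrix $M$ is

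$$\operatorname{bias}(W,M)=\frac1K\sum_j\max_k|(WM-I)_{kj}|.$$

The maximum over $k$ appears because a classifier assigns only one label to each example.

## 3 Learning with Many Augmented Classes

In this section, we construct rewrites with small coefficients and explain how to compute them. Proofs are collected in the Appendix.

### 3.1 Risk Rewrite for Many Classes

We control the minors of the inverse in place of its norm.

**Definition 2.** Let $\rho\ge1$. An invertible $K\times K$ matrix is *$\rho$-regular* if, for every $m$, each $m\times m$ minor of its inverse has absolute value at most $2^m\rho^K$.

**Proposition 3.** A stochastic matrix $\Theta$ is $\rho$-regular in each of the following cases:

- (a) $\Theta\in\mathcal T_K(\gamma)$ and $\rho=\rho_\gamma$;
- (b) $|\det\Theta|\ge\rho^{-K}$;
- (c) $\Theta$ is invertible, its entries are multiples of $1/b$ for an integer $b$, and $\rho=b$.

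If there are more than $K$ datasets, any $K$ linearly independent rows can be used in (c).

The next theorem says that all of the instability can be assigned to a few classes.

**Theorem 4.** Let $\Theta$ be $\rho$-regular and $L\ge1$. There are a set $S\subseteq[K]$ with $|S|<K/L$ and matrices $W,U$ such that

$$W\Theta+U=I,\qquad |W_{kt}|\le2\rho^L,\qquad |U_{kj}|\le\mathbb 1[j\in S].$$

In particular, $\operatorname{bias}(W,\Theta)\le1/L$.

Thus $p_k=\sum_tW_{kt}P_t+\sum_{j\in S}U_{kj}p_j$ for every $k$. If the classes in $S$ are labeled, we obtain the unbiased accuracy estimator

$$\widehat Q_W(f)+\frac1{Kn}\sum_{j\in S}\sum_{i=1}^nU_{f(x'_{ji}),\,j},\qquad x'_{ji}\sim p_j.\tag{2}$$

If they are not labeled, we drop the second term.

When the priors must be estimated, bounded entries are not enough, because errors add up along each row of $W$. The row sums can be bounded as well.

**Theorem 5.** Let $M$ be $\rho$-regular, $L\ge1$ and $\Lambda\ge30\|M\|_\infty L^5\rho^{2L}$. There is a matrix $W$ with $\|W\|_\infty\le\Lambda$ and $\operatorname{bias}(W,M)\le2/L$.

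**Special case.** For $L=K$, Theorem 4 gives $S=\emptyset$ and $W=\Theta^{-1}$. With $K=3$, this is the estimator of Li et al.

### 3.2 Practical Implementation

**Computing the rewrite.** The set $S$ can be found by local search in polynomial time, at the cost of a factor $2$ in the entry bounds (Appendix A.2). Given an estimate $\widehat M$ of $M$, we replace the matrix of Theorem 5 by a solution of the linear program

$$\widehat W\in\arg\min\{\operatorname{bias}(W,\widehat M):\ \|W\|_\infty\le\Lambda\}.\tag{3}$$

**Unknown class priors.** Without further assumptions the priors are not identifiable, since $\Theta=I$ fits any data. We use an anchor condition, as in [9, 10].

> **(A)** There is a known family $\mathcal A$ of VC dimension at most $d$ in which every class $k$ has a set $A_k$ with $p_k(A_k)\ge\alpha$ and $p_j(A_k)=0$ for all $j\ne k$.

The sets $A_k$ are unknown, and the classes may overlap arbitrarily outside them. For $\Theta\in\mathcal T_K(\gamma)$, we estimate only the ratios

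$$M_{tk}=\theta_{tk}/\theta_{kk}.$$

Assume that $8$ divides $n$. The procedure has three steps.

1. Draw $N=Kn/8$ independent uniform indices $Z_i\in[K]$. Let $X_i$ be the next unused example from the first half of dataset $Z_i$. Put $\hat\mu(A,I)=\frac KN\#\{i:X_i\in A,\ Z_i\in I\}$ and $\hat P_t(A)=\hat\mu(A,\{t\})$.
2. For each $k$, let $\hat A_k$ minimize $\hat\mu(A,[K])/\hat P_k(A)$ over the sets $A\in\mathcal A$ with $\hat\mu(A,[k-1])=0$ and $\hat P_k(A)\ge\alpha\gamma/2$. Set $\widehat M_{tk}=\hat P_t(\hat A_k)/\hat P_k(\hat A_k)$.
3. Solve (3), and maximize $\widehat Q_{\widehat W}$ over $\mathcal F$ on the second halves of the datasets.

If a step cannot be completed, output any member of $\mathcal F$. No class is estimated by subtracting the estimate of another class.

## 4 Theoretical Analysis

In this section, we first bound the estimation error and prove a matching lower bound. We then turn to unknown priors. Write

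$$\operatorname{dist}(\widehat M,M)=\frac1K\sum_k\max_t|\widehat M_{tk}-M_{tk}|.$$

**Lemma 6.** Suppose that $P_t=\sum_kM_{tk}q_k$, where the $q_k$ are measures of mass at most one. Put $Q(f)=\frac1K\sum_kq_k(f=k)$.

- (a) Fix $W$ with $|W_{kt}|\le B$. A maximizer $\hat f$ of $\widehat Q_W$ over $\mathcal F$ satisfies
$$\sup_{\mathcal F}Q-\mathbb EQ(\hat f)\le2\operatorname{bias}(W,M)+CB\sqrt{d/n}.$$
- (b) Let $M,L,\Lambda$ be as in Theorem 5, and fix $\widehat M$. For $W=\widehat W$ from (3), the left side is at most
$$4/L+4\Lambda\operatorname{dist}(\widehat M,M)+C\Lambda\sqrt{d/n}.$$

**Theorem 7.** Let $\Theta$ be a known $\rho$-regular stochastic matrix.

- (a) For every $L\ge1$, a learner with label budget zero has excess error at most $2/L+C\rho^L\sqrt{d/n}$.
- (b) For every $0\le r<K$, a learner with label budget $r$ has excess error at most $C\rho^{K/(r+1)}\sqrt{d/n}$.

**Theorem 8.** Let $\ell$ be an integer with $1\le\ell\le(K-1)/\max\{2,4r\}$, and take $\ell=1$ if $\gamma>1/2$. There are $\Theta\in\mathcal T_K(\gamma)$ and $\mathcal F$ with $\dim\mathcal F\le dK$ for which the following holds. Every learner that knows $\Theta$ and has label budget $r$ incurs, for some $p_1,\dots,p_K$, excess error at least

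$$\frac1{768}\min\Big\{\frac1\ell,\ \rho_\gamma^{\ell}\sqrt{\frac dn}\Big\}.$$

These distributions satisfy (A) with $\alpha=1/2$.

Let $\mathcal M_{K,r}(n)$ be the minimax excess error with known priors and label budget $r$, in the worst case over $\Theta\in\mathcal T_K(\gamma)$ and models with $\dim\mathcal F\le dK$. Let $n^*$ be the least $n$ with $\mathcal M_{K,r}(n)\le\varepsilon$.

**Theorem 9.** Let $K\ge\max\{3,4r+1\}$ and $\varepsilon<1/768$, and put $L^*=\min\{K/(r+1),\,1/\varepsilon\}$. For every $\gamma\in(0,1]$,

$$c\,\frac d{\varepsilon^2}\,\rho_\gamma^{\,cL^*}\ \le\ n^*\ \le\ C\,\frac d{\varepsilon^2}\,\rho_\gamma^{\,CL^*}.$$

Moreover, $\sup_K\mathcal M_{K,0}(n)$ is within universal constant factors of $\min\{1,\Psi\}$, where $\lambda=\log\rho_\gamma$ and

$$\Psi=\begin{cases}\sqrt{d/n},&\gamma\ge1/2,\\[4pt] \dfrac{\lambda}{\log\big(1+\lambda\sqrt{n/d}\big)},&\gamma<1/2.\end{cases}$$

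For $\gamma\ge1/2$, the missing labels cost only a constant factor, however many classes arrive. For fixed $\gamma<1/2$, the error still tends to zero uniformly in $K$, at the rate $1/\log(n/d)$. Labeling a constant fraction of the classes restores the rate $\sqrt{d/n}$.

The matrix in Theorem 8 has entries in $\{0,\gamma,1-\gamma,1\}$. Taking $\gamma=1/\rho$ shows that the same sample complexity law holds for families (b) and (c) of Proposition 3 when $\rho\ge3$.

We now remove the knowledge of $\Theta$. Put $\zeta=\sqrt{C_0\,d\log(Kn)/n}$, where $C_0$ is a sufficiently large universal constant.

**Lemma 10.** Let $\Theta\in\mathcal T_K(\gamma)$, assume (A), and suppose that $\zeta\le\alpha\gamma/80$. With probability at least $1-2/n$, Steps 1 and 2 succeed and

$$\operatorname{dist}(\widehat M,M)\le144\,\zeta/(\alpha^2\gamma^3).$$

Define the *arrival prior* $\pi^\circ_k=\theta_{kk}/\sum_j\theta_{jj}$. It weights each class by its share of the dataset that introduces it.

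**Theorem 11.** Let $\Theta\in\mathcal T_K(\gamma)$ be unknown, assume (A), and let $\varepsilon\in(0,1)$. Run the procedure of Section 3.2 with $L=8/(\gamma\varepsilon)$ and $\Lambda=30\gamma^{-1}L^5\rho_\gamma^{2L}$. If

$$\frac n{\log(Kn)}\ \ge\ \frac{C\,d}{\alpha^4\varepsilon^{12}}\ \rho_\gamma^{\,52/(\gamma\varepsilon)},$$

then $\mathbb ER_{\pi^\circ}(\hat f)\le\inf_{\mathcal F}R_{\pi^\circ}+\varepsilon$. If the diagonal of $\Theta$ is known, the same guarantee is attainable for the balanced error, with the exponent $52/\varepsilon$.

The transition at $\gamma=1/2$ therefore persists with unknown priors. For fixed $\gamma<1/2$, the exponential dependence on $1/\varepsilon$ is necessary for either error. Indeed, on the instances of Theorem 8, the excess error under $\pi^\circ$ is at least $\gamma$ times the balanced one.

## 5 Comparisons

Li et al. examine performance, inaccurate priors and prior shift experimentally. We address the same three questions analytically.

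### 5.1 Performance of the Unbiased Estimator

The unbiased estimator itself fails, even on separable classes.

**Proposition 12.** Let $\gamma<1/2$, and let $\beta_n\le1-\gamma$ be the largest atom of the $\mathrm{Binomial}(n,\gamma)$ distribution. There is an instance with $\Theta\in\mathcal T_K(\gamma)$, $d=2$ and $\min_{\mathcal F}R=0$ on which every maximizer of $\widehat Q_{\Theta^{-1}}$ has expected error at least

$$(1-\beta_n)\Big(1-\frac{4+\log_{\rho_\gamma}(2n)}K\Big).$$

To reach a small fixed error, it therefore needs $n$ exponential in $K$. Theorem 7 needs $n=O(1)$.

### 5.2 Inaccurate Class Priors

Apply Lemma 6(b) with $M=\Theta$ and $L=8/\varepsilon$. It shows that entrywise errors of size $c\,\varepsilon^6\rho^{-16/\varepsilon}$ in the priors are tolerated, for every $K$. If the diagonal is entirely unknown, however, Theorem 11 cannot be extended to the balanced error.

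**Proposition 13.** Let $K=3h$ with $h\ge2$, and let $n\le2^{K/3}$. There are a model with $|\mathcal F|=2$ and two instances in $\mathcal T_K(1/4)$, both satisfying (A) with $\alpha=3/10$, such that every learner without knowledge of the priors and with label budget zero has balanced excess error at least $1/120$ on one of them.

### 5.3 Shift of the Test Prior

Suppose that a known test prior satisfies $\max_k\pi_k\le\kappa/K$. Multiply row $k$ of $W$ and $U$ by $K\pi_k$. The proof of Theorem 7 then applies to $R_\pi$, with both bounds multiplied by $\kappa$. Since $\kappa\le K$ is always possible, for fixed $\rho$ a single choice of about $K/\log K$ labeled classes makes the sample size polynomial in $K$ for every test prior.

With label budget zero, some restriction on $\pi$ is needed. In the construction of Theorem 8, take $K=2\ell+1$ and let $\pi$ be uniform on the last two classes. The same calculation gives excess error at least $c\min\{1,\rho_\gamma^\ell\sqrt{d/n}\}$.

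## 6 Conclusion

We determined how many examples are needed to learn a long sequence of augmented classes, and how many of those classes should be labeled. The instability of the unbiased estimator can be confined to a small set of classes, which may be either labeled or left out of the rewrite. With anchor sets, the priors need not be known.

Three questions remain open: the exact constant in the exponent, whether the factor $\log K$ in Theorem 11 can be removed, and when the searches over $\mathcal F$ and $\mathcal A$ can be done efficiently.

## Appendix

We use the following standard results.

- **Jacobi's identity** [17]. For invertible $H$, $\ |\det(H^{-1})_{S,T}|=|\det H_{T^c,S^c}|/|\det H|$.
- **Compound matrices** [17]. The matrix $\wedge^mV$ of $m\times m$ minors is multiplicative in $V$. Its eigenvalues are the products of $m$ eigenvalues of $V$. Its spectral norm is the product of the $m$ largest singular values of $V$.
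- **VC bound** [16, §3]. On any $N$ points, a binary class of VC dimension at most $D$ satisfies $\mathbb E\sup_g|\sum_i\epsilon_ig(z_i)|\le C\sqrt{ND}$, where the $\epsilon_i$ are independent uniform signs.
- **Relative deviations** [16, Theorem 5.1]. Take $N$ i.i.d. points and a family of sets with shatter coefficient at most $\Gamma$ on $2N$ points. Put $\beta^2=4\log(8\Gamma/\delta)/N$. With probability at least $1-\delta$, all sets in the family satisfy $P-P_N\le\beta\sqrt P$ and $P_N-P\le\beta\sqrt{P_N}$. These imply $|P_N-P|\le\beta\sqrt P+\beta^2$.

### A.1 Proof of Proposition 3

(a) Write $\Theta=\Delta H$, where $\Delta$ is the diagonal of $\Theta$. Row $t$ of $H-I$ lies in the convex hull of $0$ and the vectors $\rho e_j$ with $j<t$. We claim that every $m\times m$ minor of $H$ has absolute value at most $\rho^m$.

A minor is affine in each row. We may therefore assume that each row $t$ of $H-I$ is either $0$ or $\rho e_{j(t)}$. The edges $\{t,j(t)\}$ form a forest, since the largest vertex of a cycle would have two smaller neighbors. The bipartite graph of nonzero entries of $H$ contracts to this forest along its diagonal edges, so it is also acyclic.

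Every square submatrix therefore has at most one perfect matching. Its determinant is either zero or, up to sign, a product of entries from $\{1,\rho\}$. This proves the claim.

Since $\det H=1$, Jacobi's identity bounds the $m\times m$ minors of $H^{-1}$ by $\rho^{K-m}$. Those of $\Theta^{-1}=H^{-1}\Delta^{-1}$ are then at most $\gamma^{-m}\rho^{K-m}\le2^m\rho^K$, because $1/\gamma\le2\rho$.

(b) By Hadamard's inequality, the minors of a stochastic matrix have absolute value at most one. Apply Jacobi's identity.

(c) The number $\det(b\Theta)$ is a nonzero integer, so (b) applies. ∎

### A.2 Proof of Theorem 4

Put $G=\Theta^{-1}$ and $B=2\rho^L$. Among pairs $S,T\subseteq[K]$ of equal size, maximize

$$\Phi(S,T)=|\det G_{S,T}|\,/\,B^{|S|},\qquad\Phi(\emptyset,\emptyset)=1.$$

Choose a maximizer with the smallest size $m=|S|$.

If $m=0$, maximality over $1\times1$ minors gives $|G_{kt}|\le B$. Take $W=G$ and $U=0$.

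Otherwise $\Phi(S,T)>1$, so $2^m\rho^{Lm}<2^m\rho^K$. This forces $m<K/L$. Define

$$E=G_{:,T}\,G_{S,T}^{-1},\qquad W=G-E\,G_{S,:},\qquad U=E\,I_{S,:}.$$

Then $W\Theta=I-U$, and $U$ vanishes outside the columns in $S$. For $k\in S$, row $k$ of $E$ is a unit vector. For $k\notin S$ and $j\in S$, Cramer's rule and maximality give

$$|E_{kj}|=\frac{|\det G_{(S\setminus\{j\})\cup\{k\},\,T}|}{|\det G_{S,T}|}\le1.$$

The entry $W_{kt}$ vanishes if $k\in S$ or $t\in T$. Otherwise, the Schur complement formula and maximality give

$$|W_{kt}|=\frac{|\det G_{S\cup\{k\},\,T\cup\{t\}}|}{|\det G_{S,T}|}\le B.\qquad∎$$

For the local search, start from $(\emptyset,\emptyset)$. Exchange a row, or add a row and a column, whenever this more than doubles $\Phi$. Since $\Phi\le\rho^K$, there are at most $K\log_2\rho$ moves. At termination, the same argument gives $|S|<K/L$, $|U_{kj}|\le2$ and $|W_{kt}|\le2B$.

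### A.3 Proof of Theorem 5

By duality of $\ell_1$ and $\ell_\infty$,

$$K\operatorname{bias}(W,M)=\max_{\|V\|_\infty\le1}\operatorname{tr}\big((I-WM)V\big).$$

The minimax theorem gives

$$\min_{\|W\|_\infty\le\Lambda}K\operatorname{bias}(W,M)=\max_{\|V\|_\infty\le1}\ \sum_k\Big(V_{kk}-\Lambda\max_t|(MV)_{tk}|\Big).\tag{4}$$

Let $V$ be a maximizer. It suffices to prove that $\operatorname{tr}V\le2K/L$.

Every entry of $MV$ has absolute value at most $1/\Lambda$. Otherwise some summand in (4) would be negative, and replacing that column of $V$ by zero would increase the objective. Put $s=\|M\|_\infty$. Since $\|MV\|_\infty\le s$, we obtain

$$\|MV\|_F^2\le sK/\Lambda.$$

All eigenvalues of $V$ have modulus at most one. Let $m$ be the number with modulus greater than $1/L$, counted with multiplicity. Suppose that $m\ge K/L$. In spectral norm,

$$L^{-m}\le\|\wedge^mV\|\le\|\wedge^mM^{-1}\|\cdot\|\wedge^m(MV)\|.$$

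The matrix $\wedge^mM^{-1}$ has order $\binom Km\le(eK/m)^m\le(eL)^m$. Its entries are bounded by $2^m\rho^K\le(2\rho^L)^m$. Its norm is therefore at most $(2eL\rho^L)^m$. By the arithmetic–geometric mean inequality,

$$\|\wedge^m(MV)\|\le\big(\|MV\|_F^2/m\big)^{m/2}\le(sL/\Lambda)^{m/2}.$$

Taking $m$-th roots gives $\Lambda\le4e^2sL^5\rho^{2L}$. This contradicts the assumption on $\Lambda$, since $4e^2<30$. Hence $m<K/L$, and $\operatorname{tr}V\le m+K/L\le2K/L$. ∎

### A.4 Proofs of Lemma 6 and Theorem 7

Let $X_1,\dots,X_N$ be independent, and let $g_i:[K]\to[-B,B]$ be fixed functions. Write

$$g_i(k)=-B+\int_{-B}^B\mathbb 1[g_i(k)>u]\,du.$$

For each $u$, apply symmetrization and the VC bound to the points $(X_i,\{k:g_i(k)>u\})$. Integrating over $u$ gives

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\big(g_i(f(X_i))-\mathbb Eg_i(f(X_i))\big)\Big|\le CB\sqrt{NdK}.\tag{5}$$

*Lemma 6(a).* We have

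$$\mathbb E\widehat Q_W(f)-Q(f)=\frac1K\sum_j\sum_k(WM-I)_{kj}\,q_j(f=k).$$

Since $\sum_kq_j(f=k)\le1$, this has absolute value at most $\operatorname{bias}(W,M)$. Together with (5) for $N=Kn$, this gives

$$\mathbb E\sup_{\mathcal F}|\widehat Q_W-Q|\le\operatorname{bias}(W,M)+CB\sqrt{d/n}.$$

A maximizer of $\widehat Q_W$ loses at most twice this amount.

*Lemma 6(b).* Whenever $\|W\|_\infty\le\Lambda$,

$$|\operatorname{bias}(W,M)-\operatorname{bias}(W,\widehat M)|\le\Lambda\operatorname{dist}(\widehat M,M).$$

Comparing $\widehat W$ with the matrix of Theorem 5 gives $\operatorname{bias}(\widehat W,M)\le2/L+2\Lambda\operatorname{dist}(\widehat M,M)$. Now apply (a) with $B=\Lambda$.

*Theorem 7.* Part (a) follows from Theorem 4 and Lemma 6(a), with $q_k=p_k$. For (b), take $L=K/(r+1)$ in Theorem 4, so that $|S|\le r$. Label the classes in $S$ and maximize (2). Its expectation is exactly $1-R(f)$, and (5) applies with $N\le2Kn$ and $B=2\rho^L$. ∎

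### A.5 Proof of Theorem 8

Write $\rho=\rho_\gamma$, and put

$$J=\Big\lfloor\frac{K-1}{2\ell}\Big\rfloor,\qquad m=d\ell,\qquad a=\min\Big\{\frac12,\ \frac{\ell\rho^\ell}8\sqrt{\frac dn}\Big\}.$$

The assumption on $\ell$ gives $J\ge\max\{1,2r\}$. Also $J\ge(K-1)/(4\ell)\ge K/(6\ell)$.

**The instances.** From the classes $2,\dots,K$, form $J$ blocks of $2\ell$ consecutive classes. Within a block, use local indices $s=1,\dots,2\ell$, and let local index $0$ denote the positive class. Set

$$P_s=\gamma p_s+(1-\gamma)p_{s-1}.$$

Each leftover class is mixed with the positive class, in the same proportions.

Every class has a private point, which serves as its anchor. It has mass $1/2$ for classes in blocks and mass $1$ for the others. Each block also has its own $2m$ points $x_i^\pm$ and its own signs $\sigma_i\in\{\pm1\}$, for $i\le m$. Set

$$p_s(x_i^\pm)=\frac{1\pm\sigma_i\,a\,v_s}{4m},\qquad v_s=(-1)^s\rho^{\,s-2\ell}\min\{s/\ell,1\}\qquad(1\le s\le2\ell).$$

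The signs of $v_s$ alternate and $|v_s|$ is nondecreasing. Hence $\max_sv_s=v_{2\ell}=1$ and $\min_sv_s=v_{2\ell-1}<0$. Put $g=v_{2\ell}-v_{2\ell-1}\ge1$.

Let $\mathcal F$ consist of the classifiers that label all private points correctly and give each $x_i^\pm$ one of the last two labels of its block. It contains a Bayes classifier for every choice of signs, and $\log_2|\mathcal F|=2mJ\le dK$.

**Information about a sign.** Put $v_0=0$ and $u_s=\gamma v_s+(1-\gamma)v_{s-1}$.

- If $\gamma\le1/2$, then $1-\gamma=\gamma\rho$. Hence $|u_s|\le\gamma\rho^{-\ell}/\ell$ for $s\le\ell$, and $u_s=0$ for $s>\ell$.
- If $\gamma>1/2$, then $\ell=\rho=1$ and $u=(-\gamma,\,2\gamma-1)$.

In both cases, $\sum_su_s^2/\gamma\le2\rho^{-2\ell}/\ell$.

Flipping one sign changes $P_s$ at two points, by $a|u_s|/(2m)$ at each. Both points have mass at least $\gamma/(8m)$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence between the two laws of the unlabeled data is then at most

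$$n\sum_s\frac{4a^2u_s^2}{\gamma m}\le\frac{8a^2n}{d\ell^2\rho^{2\ell}}\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Now draw all signs independently and uniformly. Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$ given the unlabeled data. The quantity $\mathbb E|\bar\sigma_i|$ is the total variation distance between the laws of the data given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, it is at most $1/4$.

**The error.** Whenever the learner requests a class, reveal all signs of its block. This lets the learner simulate any number of labeled examples. The blocks are conditionally independent given the unlabeled data, so the posterior of every unrevealed block is unchanged. At least $J-r\ge J/2$ blocks remain unrevealed.

Consider a pair $x_i^\pm$ in such a block. A label outside the block has zero mass there, so we may assume that $\hat f$ uses labels from the block. The pair contributes

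$$\frac{2+a\sigma_i\big(v_{\hat f(x_i^+)}-v_{\hat f(x_i^-)}\big)}{4mK}$$

to the accuracy of $\hat f$. It contributes $(2+ag)/(4mK)$ to the Bayes accuracy. The conditional expected loss is therefore at least $a(1-|\bar\sigma_i|)/(4mK)$.

All other points contribute nonnegative excess error. Sum over the unrevealed pairs, and bound their sum of $|\bar\sigma_i|$ by the sum over all $mJ$ pairs. The average excess error is at least

$$\frac a{4K}\Big(\frac J2-\frac J4\Big)\ge\frac a{96\,\ell}\ge\frac1{768}\min\Big\{\frac1\ell,\ \rho^\ell\sqrt{\frac dn}\Big\}.$$

Some choice of signs attains this average. ∎

### A.6 Proof of Theorem 9

For the upper bound on $n^*$, use the better of Theorem 7(a) with $L=4/\varepsilon$ and Theorem 7(b).

For the lower bound with $\gamma\le1/2$, apply Theorem 8 with

$$\ell=\min\Big\{\Big\lfloor\frac{K-1}{\max\{2,4r\}}\Big\rfloor,\ \Big\lceil\frac1{768\,\varepsilon}\Big\rceil-1\Big\}.$$

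Then $\ell\ge\max\{1,cL^*\}$ and $1/(768\ell)>\varepsilon$. Excess error at most $\varepsilon$ therefore requires $\rho_\gamma^\ell\sqrt{d/n}\le768\,\varepsilon$. For $\gamma>1/2$, use $\ell=1$.

For the rate, first let $\gamma<1/2$ and put $u=\lambda\sqrt{n/d}$. Then $\rho_\gamma^{1/\Psi}=1+u$ and $\Psi=\sqrt{d/n}\cdot u/\log(1+u)$. The inequalities $u/(1+u)\le\log(1+u)\le u/\sqrt{1+u}$ give

$$\rho_\gamma^{1/(2\Psi)}\sqrt{d/n}\ \le\ \Psi\ \le\ \rho_\gamma^{1/\Psi}\sqrt{d/n}.$$

This display also holds for $\gamma\ge1/2$, where $\rho_\gamma=1$.

If $\Psi\le1/2$, Theorem 7(a) with $L=1/(2\Psi)$ gives the upper bound $C\Psi$. Otherwise the trivial bound $1$ suffices. For the lower bound, use Theorem 8 with $K=2\ell+1$, taking $\ell=\lceil1/\Psi\rceil$ if $\gamma<1/2$ and $\ell=1$ otherwise. ∎

### A.7 Proof of Lemma 10

Put $\mu(A,I)=\sum_{t\in I}P_t(A)$, $\ c_k=\sum_t\theta_{tk}$ and $q_k=\theta_{kk}p_k$. Note that $\sum_kc_k=K$.

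**The good event.** Imagine each first half extended to an infinite i.i.d. sequence. The pairs $(X_i,Z_i)$ are then i.i.d. By Chernoff's bound, Step 1 uses an added example with probability at most $Ke^{-n/24}\le1/n$.

The sets $A\times I$, with $A\in\mathcal A$ and $I$ an interval of $[K]$, have shatter coefficient at most $K^2(2N+1)^d$. By the relative deviation bound, with probability at least $1-1/n$ they all satisfy

$$|\hat\mu(A,I)-\mu(A,I)|\le\zeta\sqrt{\mu(A,I)}+\zeta^2.\tag{6}$$

Work on these two events. In particular, $|\hat P_t(A)-P_t(A)|\le2\zeta$. Put $\tau=\alpha\gamma$ and $\eta=8\zeta/\tau\le1/10$.

**The selected set has a nearly optimal ratio.** The anchor $A_k$ is feasible in Step 2 almost surely. Indeed, $P_t(A_k)=0$ for $t<k$, and $P_k(A_k)\ge\tau$.

Every feasible set $A$ satisfies $\mu(A,[K])\ge P_k(A)\ge\tau/4$. By (6), both $\hat\mu(A,[K])$ and $\hat P_k(A)$ have relative error at most $\eta$. For the anchor, $\mu(A_k,[K])/P_k(A_k)=c_k/\theta_{kk}$. Hence the minimizer $A=\hat A_k$ satisfies

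$$\frac{\mu(A,[K])}{P_k(A)}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{c_k}{\theta_{kk}}\le(1+5\eta)\frac{c_k}{\theta_{kk}}.\tag{7}$$

**The selected set is nearly pure.** Since $\hat\mu(A,[k-1])=0$, inequality (6) gives $\mu(A,[k-1])\le3\zeta^2$. For $j<k$, it follows that $p_j(A)\le P_j(A)/\gamma\le3\zeta^2/\gamma\le\eta$. Therefore

$$0\le P_k(A)-q_k(A)\le\eta.$$

Combining this with (7),

$$\sum_{j\ne k}c_jp_j(A)=\mu(A,[K])-\frac{c_k}{\theta_{kk}}q_k(A)\le\frac{c_k}{\theta_{kk}}\big((1+5\eta)P_k(A)-q_k(A)\big)\le\frac{6\eta c_k}\gamma.$$

**The estimated column.** For every $t$, we have $P_t(A)=M_{tk}q_k(A)+\sum_{j\ne k}\theta_{tj}p_j(A)$. Since $\theta_{tj}\le c_j$, $\ M_{tk}\le1/\gamma$ and $2\zeta\le\eta$,

$$|\hat P_t(A)-M_{tk}\hat P_k(A)|\le\eta+\frac{6\eta c_k}\gamma+\frac{2\eta}\gamma\le\frac{(3+6c_k)\,\eta}\gamma.$$

Divide by $\hat P_k(A)\ge\tau/2$ and average over $k$. This gives $\operatorname{dist}(\widehat M,M)\le18\eta/(\gamma\tau)=144\,\zeta/(\alpha^2\gamma^3)$. ∎

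### A.8 Proof of Theorem 11

Write $\rho=\rho_\gamma$, and let $\Delta$ be the diagonal of $\Theta$. Then $M=\Theta\Delta^{-1}$ and $\|M\|_\infty\le1/\gamma$. The matrix $M$ is $\rho$-regular, because $M^{-1}=\Delta\Theta^{-1}$ and the entries of $\Delta$ are at most one.

With $q_k=\theta_{kk}p_k$, we have $P_t=\sum_kM_{tk}q_k$ and

$$1-R_{\pi^\circ}(f)=Q(f)/\bar\theta,\qquad\bar\theta=\frac1K\sum_k\theta_{kk}\ge\gamma.$$

The sample size assumption implies the hypothesis of Lemma 10. Condition on Steps 1 and 2, and apply Lemma 6(b) to the second halves. The excess error is at most

$$\frac1\gamma\Big(\frac4L+\frac{576\,\Lambda\zeta}{\alpha^2\gamma^3}+C\Lambda\sqrt{\frac dn}\Big)+\frac2n\ \le\ \frac\varepsilon2+\frac{C\,\zeta\,\rho^{16/(\gamma\varepsilon)}}{\alpha^2\gamma^{10}\varepsilon^5}.$$

This is at most $\varepsilon$ once

$$n/\log(Kn)\ge Cd\,\alpha^{-4}\varepsilon^{-12}\gamma^{-20}\rho^{32/(\gamma\varepsilon)}.$$

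The stated condition suffices, since $1/\gamma\le2\rho$.

If $\Delta$ is known, put $\widehat\Theta=\widehat M\Delta$. Then $\operatorname{dist}(\widehat\Theta,\Theta)\le\operatorname{dist}(\widehat M,M)$. Apply Lemma 6(b) to $\Theta$, with $q_k=p_k$, $\ L=8/\varepsilon$ and $\Lambda=30L^5\rho^{2L}$. The same calculation gives the claim for the balanced error. ∎

### A.9 Proof of Proposition 12

Write $\rho=\rho_\gamma$. Take $\mathcal X=[K]$ and $p_k=\delta_k$, with $P_t=\gamma p_t+(1-\gamma)p_{t-1}$ for $t\ge2$. Let $\mathcal F$ consist of all $f$ with $f(j)\in\{j,K-1,K\}$ for every $j$. Then $\log_2|\mathcal F|\le2K$.

In this proof, $\hat P_t$ is the empirical distribution of dataset $t$, and $\hat p=\Theta^{-1}\hat P$. At each point $j$, the learner selects an allowed label $k$ that maximizes $\hat p_k(j)$.

Fix $j$ with $2\le j<K-2-\log_\rho(2n)$. The point $j$ occurs only in datasets $j$ and $j+1$. With $\xi=\hat P_{j+1}(j)-\rho\hat P_j(j)$, we therefore have

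$$\hat p_j(j)\le1/\gamma,\qquad\hat p_k(j)=(-\rho)^{k-j-1}\,\xi/\gamma\quad(k>j).$$

If $|\xi|\ge1/(2n)$, one of $\hat p_{K-1}(j)$ and $\hat p_K(j)$ exceeds $1/\gamma$, and $j$ is misclassified.

Given $\hat P_j$, the event $|\xi|<1/(2n)$ allows at most one value of the binomial variable $n\hat P_{j+1}(j)$. Its probability is thus at most $\beta_n$. There are at least $K-4-\log_\rho(2n)$ such points $j$. ∎

### A.10 Proof of Proposition 13

Use distinct points $z_0,\dots,z_K,x_1,\dots,x_h$ and a sign $\sigma=\pm1$. Let $p_1=\delta_{z_1}$. For $t\ge2$, we specify the measure $q_t=\theta_{tt}p_t$ and write $s_t=\theta_{tt}$ for its mass.

- For $2\le t\le h$, put $s_t=\frac13+\frac\sigma{24}(-2)^{t-h}$ and $q_t=\frac18\delta_{z_t}+(s_t-\frac18)\delta_{z_0}$. Set $P_2=q_2+(1-s_2)p_1$, and $P_t=q_t+2q_{t-1}$ for $t\ge3$.
- For $t=h+i$ with $i\in[h]$, put $s_t=\frac13-\frac\sigma{12}$ and $q_t=\frac18\delta_{z_t}+\frac18\delta_{x_i}+(s_t-\frac14)\delta_{z_0}$. Set $P_t=q_t+2q_h$.
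- For $t=2h+i$ with $i\in[h]$, put $s_t=\frac13$ and $q_t=\frac18\delta_{z_t}+\frac18\delta_{x_i}+\frac1{12}\delta_{z_0}$. Set $P_t=q_t+\frac23p_1$.

Every $P_t$ has mass one, and $s_t\in[1/4,5/12]$. The singletons $\{z_t\}$ are anchors of mass at least $3/10$. Let $\mathcal F$ consist of one balanced Bayes classifier for each sign.

Only $P_2$ depends on $\sigma$, and its two versions are at total variation distance $2^{-h}/3$. The two laws of the data are therefore at distance at most $1/3$.

At $x_i$, class $2h+i$ has mass $3/8$. Class $h+i$ has mass $1/2$ or $3/10$, according to the sign. The Bayes label thus depends on $\sigma$, and a wrong label costs at least $3/(40K)$. Averaged over $\sigma$, any learner is wrong at $x_i$ with probability at least $1/3$. Summing over the $K/3$ points gives excess error at least $1/120$. ∎
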